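# A Short Proof of the Microchoice Bound for the Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gat (*Machine Learning*, 53, 2003, pp. 5–21) gave a randomized procedure that runs alongside the perceptron algorithm and outputs a bound on its generalization error. For a bounded number of updates and $n$ training points, the output is of order $1/\sqrt n$. This paper gives a short proof of the correctness of that procedure, with the original constants and for every stopping rule.

The proof rests on a single cancellation. Until the first time the procedure underestimates an error count, each history is at most as likely as the corresponding sequence of updates of a perceptron trained on the training and test sets together. No prior over classifiers, coupling or induction is needed for correctness. The $O(1/\sqrt n)$ rate follows from a first-moment calculation, and holds in expectation as well as in probability.

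**Keywords:** microchoice, perceptron, change of measure

## 1. Introduction

Freund (1998) and Langford and Blum (1999) showed how a learning algorithm that makes a sequence of choices from finite sets can bound its own generalization error. Gat (2003) carried this approach to continuous classifier spaces and obtained an explicit bound for the perceptron algorithm. His Theorem 1 states that the bound is valid, and his Theorem 2 that it is of order $1/\sqrt n$.

The original proof of validity has several layers. The algorithm is recast as a family of discrete microchoice algorithms, and its random choices are represented by a random precedence order attached to every classifier. These orders define a prior over classifiers, to which a union bound is applied. The precedence ranks are not observable, so they are coupled with geometric variables. An induction then shows that the confidence levels computed from the geometric variables stay below those assigned by the prior.

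This paper replaces these layers by a direct calculation. At each step the procedure picks one of $m$ misclassified training points, and draws a geometric variable with success probability $m/\bar l$. Here $\bar l$ is its estimate of the number $l$ of errors on the training and test sets together. Any particular outcome of the two draws has probability at most

$$\frac1m\cdot\frac m{\bar l}=\frac1{\bar l}.$$

Until the first underestimate this is at most $1/l$, which does not depend on which points were used for training. The probability of a first underestimate can therefore be bounded by summing over histories.

The procedure, and the idea of using the estimate at one step to justify the next, are Gat's. I also keep his two classical ingredients: a tail bound for sampling without replacement, and the passage from test error to true error (see Vapnik, 1998). Comparing a randomized learner with a reference distribution that depends on the pooled sample is a familiar device (Catoni, 2007; Hellström & Durisi, 2020). Averaging failure probabilities over a randomized choice, in place of a union bound, is the idea behind the Occam's hammer of Blanchard and Fleuret (2007). What is added here is the choice of reference distribution, together with the cancellation above.

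Other bounds without a $\log n$ factor have since been derived from stable sample compression (Bousquet et al., 2020; Hanneke & Kontorovich, 2021; Garatti & Campi, 2026). Hanneke and Kontorovich treat both the perceptron and the agnostic case. Da Cunha, Larsen, and Ritzert (2025) treat randomized schemes by relating a run on a sample to a run on a subsample. These results concern different bounds, and Gat's theorem does not follow from them by pointwise comparison.¹ I know of no earlier proof of that theorem besides the original.

Section 2 defines the algorithm and Section 3 fixes notation. Section 4 states the two outside facts used and derives the bound for a fixed classifier. Section 5 describes the procedure, and Section 6 proves both theorems.

## 2. Definition of the perceptron algorithm

Data points are pairs $Z=(X,Y)\in\mathbb R^d\times\{-1,1\}$. The algorithm produces weight vectors $a_0=0,a_1,\ldots$ and classifiers $c_j(x)=\operatorname{sign}(a_j\cdot x)$, with any fixed convention for $\operatorname{sign}(0)$.

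At step $j$, if $c_j$ misclassifies some training points, an index $I_j$ is drawn uniformly from the indices of those points, and

$$a_{j+1}=a_j+Y_{I_j}X_{I_j}.$$

## 3. Notation and terminology

- The training set $\mathcal S$ consists of $n$ IID points from an arbitrary distribution.
- The true error rate of a classifier $c$ is $\operatorname{err}(c)$, and its error rate on $\mathcal S$ is $\operatorname{err}_{\mathcal S}(c)$. Its *generalization error* is $\operatorname{err}(c)-\operatorname{err}_{\mathcal S}(c)$.
- A random variable $V$ is a *level-$\delta$ probabilistic upper bound* (PUB) for $U$ if $\mathbf P(V<U)\le\delta$ for every data distribution.
- The parameters of the bound are a level $\delta_o\in(0,1)$, a test set size $n'\ge1$, and positive numbers $t_0,t_1,\ldots$ with sum 1. The test set itself appears only in the proof.
- I write $N=n+n'$ and $q(r)=\frac nN\left(\frac{n'}N\right)^{r-1}$ for $r=1,2,\ldots$, so that $\sum_r q(r)=1$.

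## 4. The bound for a fixed classifier

Only two published results are used.

- *Sampling without replacement* (Hoeffding, 1963, Theorems 1 and 4). Let $M$ be the number of ones in $l$ draws without replacement from a finite population of zeros and ones, in which the proportion of ones is $p$. Then, for $0<\delta<1$,
$$\mathbf P\left(M<lp-\sqrt{(l/2)\log(1/\delta)}\right)\le\delta .$$
- *The binomial median* (Kaas & Buhrman, 1980). If $B$ is binomial with parameters $n'$ and $p$, then $\mathbf P(B\ge\lfloor n'p\rfloor)\ge1/2$.

For $m\ge0$ and $0<\delta<1$, put $b=\frac Nn\sqrt{\frac12\log(1/\delta)}$ and

$$G(m,\delta)=\frac{b^2+b\sqrt{b^2+4Nm/n}}{2n'},\qquad u(m,\delta)=m+n'\left(\frac mn+G(m,\delta)\right).$$

The quantity $G(m,\delta)$ is Gat's $G^{n,n'}_{\mathsf{WOR}}(\delta)$ for a classifier with $m$ training errors. The positive root of $x^2-bx-Nm/n=0$ satisfies $bx=n'G$, and hence $x^2=u$. Thus

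$$u=\frac{Nm}n+b\sqrt u,\qquad G=\frac{b\sqrt u}{n'}.\tag{1}$$

**Lemma 1.** *Let $E\subseteq\{1,\ldots,N\}$ be fixed, and let $T$ be a uniformly random $n$-element subset of $\{1,\ldots,N\}$. Then*

$$\mathbf P\big(|E|>u(|E\cap T|,\delta)\big)\le\delta .$$

**Proof:** Write $l=|E|$ and $M=|E\cap T|$. If $l>u(M,\delta)$, then $\sqrt l$ exceeds the positive root above, so $l-b\sqrt l>NM/n$. That is,

$$M<ln/N-\sqrt{(l/2)\log(1/\delta)}.$$

The distribution of $M$ is unchanged if $T$ is fixed and $E$ is a uniformly random set of size $l$. Hoeffding's inequality therefore applies with $p=n/N$. □

## 5. Computational procedure

The following is the procedure of Gat (2003, Section 6.4).² Start with $j=0$ and $\delta_0=t_0\delta_o/2$, and repeat:

- *Estimate.* Let $m_j$ be the number of training points misclassified by $c_j$. Set
$$\bar l_j=u(m_j,\delta_j),\qquad \Gamma_j=G(m_j,\delta_j)+1/n'.$$
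- *Stop or continue.* If $m_j=0$, or if the stopping rule says to stop, output the classifier $c_j$ and the bound $\Gamma_j$.
- *Draw.* Otherwise draw $I_j$ as in Section 2 and, independently given the past, a positive integer $R_j$ that takes the value $r$ with probability
$$\frac{m_j}{\bar l_j}\left(1-\frac{m_j}{\bar l_j}\right)^{r-1}.$$
- *Update.* Form $c_{j+1}$, set $\delta_{j+1}=\dfrac{t_{j+1}}{t_j}\,q(R_j)\,\delta_j$, and increase $j$ by one.

The *full run* is the one that ignores the stopping rule and continues, possibly forever, as long as $m_j>0$. A stopping rule selects one step of the full run.

## 6. Proofs of correctness and asymptotic size

### 6.1. Correctness of the procedure

**Theorem 1.** *With probability at least $1-\delta_o$, every step $j$ of the full run satisfies*

$$\operatorname{err}(c_j)-\operatorname{err}_{\mathcal S}(c_j)\le\Gamma_j.\tag{2}$$

*In particular, for any stopping rule, and for any data-dependent choice among the steps, the output is a level-$\delta_o$ PUB for the generalization error of the chosen classifier.*

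**Proof:** Draw IID points $Z_1,\ldots,Z_N$ and, independently, a uniformly random $n$-element set $T\subset\{1,\ldots,N\}$. Use the points indexed by $T$ as the training set, and call the others the test set. These are independent IID samples. Let $l_j$ be the number of errors of $c_j$ on all $N$ points, and call step $j$ *bad* if $l_j>\bar l_j$.

*Bad steps are unlikely.* Condition on $Z_1,\ldots,Z_N$. Through the update rule, a sequence of indices $w=(i_0,\ldots,i_{k-1})$ determines $k+1$ successive classifiers. Let $E_0,\ldots,E_k\subseteq\{1,\ldots,N\}$ be their sets of errors. These sets do not depend on $T$. Call $w$ a *path* if $i_j\in E_j$ for all $j<k$, and in that case put

$$Q(w)=\prod_{j<k}\frac1{|E_j|}.$$

This is the probability that a perceptron trained on all $N$ points begins with the choices $w$. Hence the sum of $Q(w)$ over the paths of length $k$ is at most 1.

For a path $w$ of length $k\ge0$ and positive integers $r=(r_0,\ldots,r_{k-1})$, let $A(w,r)$ be the event that $(I_j,R_j)=(i_j,r_j)$ for all $j<k$ and that $k$ is the first bad step. On this event $\delta_k$ equals the constant

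$$\delta(r)=\frac{\delta_o}2\,t_k\prod_{j<k}q(r_j).$$

Together, $T$, $w$ and $r$ determine $m_j=|E_j\cap T|$ and $\bar l_j$ for all $j\le k$. The event $A(w,r)$ is impossible unless $T$ contains the indices in $w$ and satisfies

$$\bar l_j\ge|E_j|\ \text{ for all } j<k,\qquad |E_k|>u\big(|E_k\cap T|,\delta(r)\big).\tag{3}$$

For such a $T$, the first condition in (3) gives

$$\mathbf P(A(w,r)\mid T)=\prod_{j<k}\frac1{m_j}\cdot\frac{m_j}{\bar l_j}\left(1-\frac{m_j}{\bar l_j}\right)^{r_j-1}\le\prod_{j<k}\frac1{\bar l_j}\le Q(w).\tag{4}$$

By Lemma 1, the second condition in (3) has probability at most $\delta(r)$. Therefore $\mathbf P(A(w,r))\le Q(w)\delta(r)$. Summing over $w$ and $r$ of each length $k$,

$$\mathbf P(\text{some step is bad})\le\sum_{k\ge0}\Big(\sum_wQ(w)\Big)\Big(\sum_r\delta(r)\Big)\le\sum_{k\ge0}\frac{\delta_o}2\,t_k=\frac{\delta_o}2.\tag{5}$$

This holds for all values of $Z_1,\ldots,Z_N$, so it holds unconditionally.

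*From test error to true error.* Let $F$ be the event that (2) fails at some step, and let $J$ be the first such step. Condition now on $T$, the training points and the full run, and suppose that $F$ occurs. The test points are still IID, so $l_J-m_J$ is binomial with parameters $n'$ and $\operatorname{err}(c_J)$. With conditional probability at least $1/2$,

$$l_J-m_J>n'\operatorname{err}(c_J)-1>n'\left(\frac{m_J}n+\Gamma_J\right)-1=\bar l_J-m_J,$$

and then step $J$ is bad. By (5), $\mathbf P(F)/2\le\delta_o/2$. □

### 6.2. Asymptotic size of the bound

**Theorem 2.** *Fix $\delta_o$, the sequence $(t_j)$ and an integer $\tilde k$. Let $n'=n$, and suppose that the procedure stops at a step $K\le\tilde k$. Then $\mathbf E\,\Gamma_K\le C_0/\sqrt n$, where $C_0$ depends only on $\delta_o$ and $t_0,\ldots,t_{\tilde k}$. In particular,*

$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \mathbf P\big(\sqrt n\,\Gamma_K>C\big)=0.$$

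**Proof:** Put $L_j=\log(1/\delta_j)$ if step $j$ is reached, and $L_j=0$ otherwise. At a step that is reached, (1) gives

$$\bar l_j=2m_j+\sqrt{2L_j\bar l_j}\le2m_j+L_j+\bar l_j/2,$$

so $\bar l_j\le4m_j+2L_j\le n(4+2L_j)$. By (1) again,

$$\sqrt n\,\Gamma_j=\frac{\sqrt{2L_j\bar l_j}+1}{\sqrt n}\le\sqrt{2L_j(4+2L_j)}+1\le2L_j+3.\tag{6}$$

If the procedure continues past step $j$, then $m_j\ge1$, and $R_j$ has conditional mean $\bar l_j/m_j\le4+2L_j$. Since $q(r)=2^{-r}$, also $L_{j+1}\le L_j+R_j+\log(1/t_{j+1})$. Hence

$$\mathbf EL_{j+1}\le3\,\mathbf EL_j+4+\log\frac1{t_{j+1}},\qquad L_0=\log\frac2{t_0\delta_o}.$$

Each $\mathbf EL_j$ is therefore bounded in terms of $\delta_o$ and $t_0,\ldots,t_j$ alone. The first claim follows from (6) and $L_K\le\sum_{j\le\tilde k}L_j$. The second follows by Markov's inequality. □

## 7. Conclusion

Gat's bound follows from comparing the perceptron trained on the training set with the perceptron trained on the pooled sample, up to the first underestimated error count. The role of the geometric variables is to supply the factors $m_j$ that cancel in (4).

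The form of the perceptron update was not used. Both theorems hold, with the same proofs, for any algorithm that repeatedly draws a misclassified training point uniformly at random and whose classifier is a fixed measurable function of the sequence of points drawn.

## Notes

1. The random variables $R_j$ cannot be dropped from the bound. Take $n=3n'$ and $t_j=1/((j+1)(j+2))$. Let $X$ be uniform on the standard basis of $\mathbb R^{n^2}$, with a constant label different from $\operatorname{sign}(0)$. Each update corrects exactly one basis vector, so the full run ends at a step $k\le n$ with no training errors and true error at least $1-1/n$. If all the $R_j$ equal 1, then $\Gamma_k\le\frac83\log\frac43+o(1)$, which is below $0.77$ for large $n$. Thus no valid bound computed from the training set and the classifiers alone can lie below Gat's bound for all values of the $R_j$.

2. Gat places the stopping test after the draws of step $j$. The output $(c_j,\Gamma_j)$ does not involve those draws, and Theorem 1 covers either order. The draws of $I_j$ are fresh at each step, following his Section 6.1. The formulation in his Section 6.2 instead repeats the earlier choice whenever a weight vector recurs. To cover that variant, admit only paths that obey the same rule, and omit the forced steps from the product defining $Q(w)$. A forced step contributes to $\mathbf P(A(w,r)\mid T)$ only the probability of $r_j$, which is at most 1. So $\mathbf P(A(w,r)\mid T)\le Q(w)$ still holds, and the rest is unchanged.
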